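\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\QM}{\mathscr{Q}}
\newcommand{\Sb}{\bar{\mathscr{S}}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\hx}{\hat{\xi}}

\title{A Short Proof of Asymptotic Consistency for Moment Relaxations of Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorems of Zhang and Zhong for fixed-order moment relaxations of data-driven $p$-Wasserstein distributionally robust optimization. These theorems bound the relaxation gap by a multiple of the Wasserstein radius. Our proof rests on the convexity of one scalar sequence of pseudo-moments and on an explicit choice of multiplier. It covers single-stage and two-stage problems, needs no semidefinite duality, and gives explicit constants. The original statements require two corrections. The degree bound for compact supports must be lowered by $p$, and for some degrees the two-stage constant depends on the largest sample. We prove the corrected statements and show by examples that both corrections are necessary. In particular, the conclusion fails for every degree that we exclude.
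\end{abstract}

\section{Introduction}

Data-driven $p$-Wasserstein distributionally robust optimization ($p$-WDRO) protects a decision $x\in X\subseteq\R^{n_1}$ against all distributions on $\Xi\subseteq\R^{n_0}$ within distance $r>0$ of the empirical distribution of samples $\hx^{(1)},\dots,\hx^{(N)}\in\Xi$. For costs $f:X\to\R$ and $F:X\times\Xi\to\R$, its standard finite-dimensional form \cite{MK,GK} is
\begin{equation}\label{eq:wdro}
\min_{x\in X}\{f(x)+v_p(x)\},\qquad
v_p(x):=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\sup_{\xi\in\Xi}\big[F(x,\xi)-\lambda Q^{(i)}(\xi)\big]\Big\},
\end{equation}
where $Q^{(i)}(\xi):=\|\xi-\hx^{(i)}\|^p$. Under smoothness and growth conditions, $v_p(x)$ exceeds the empirical mean
\[
v_0(x):=\frac1N\sum_{i=1}^N F(x,\hx^{(i)})
\]
by $\calO(r)$ as $r\to0$ \cite{GCK,BDOW}.

The inner suprema in \eqref{eq:wdro} are generally nonconvex problems, which has motivated semidefinite relaxations. Hanasusanto and Kuhn \cite{HK} obtained such relaxations for two-stage problems from a copositive reformulation. Zhang and Zhong \cite{ZZ} applied the moment relaxation of Lasserre \cite{Las} to each supremum, and studied the gap at a fixed relaxation order as $r\to0$. More recently, Dizon et al.\ \cite{DHCLJ} proved convergence of a related hierarchy at a fixed radius as the order grows. This paper concerns the fixed-order theorems of \cite{ZZ}, for which we know of no argument other than the original one.

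\subsection{Outline of the moment relaxations}

We use the setting of \cite{ZZ}. The order $p\ge2$ is even and $\|\xi\|^2=\xi^\tr H\xi$, where $H\succeq I$ after rescaling. The support is $\Xi=\{\xi:h(\xi)\ge0\}$ for a polynomial tuple $h=(h_j)$. The \emph{truncated quadratic module} $\QM[h]_{2k}$ consists of all sums $\sigma_0+\sum_j\sigma_jh_j$ in which each $\sigma_j$ is a sum of squares (SOS) and each summand has degree at most $2k$. Let $\Sb[h]_{2k}$ be the set of linear functionals $L$ on polynomials of degree at most $2k$ such that
\[
L(1)=1\qquad\text{and}\qquad L\ge0\ \text{ on }\QM[h]_{2k}.
\]
The sequences $y_\alpha=L(\xi^\alpha)$ are exactly the normalized pseudo-moment sequences of \cite{ZZ}. The $k$-th order relaxation minimizes $f+v_{p,k}$ over $X$, where $v_{p,k}$ is defined as follows.

\medskip\noindent\textbf{Single-stage $p$-WDRO.}
Here $F=\max\{F_1,\dots,F_T\}$ for polynomials $F_t(x,\xi)$. Write $F_{t,x}:=F_t(x,\cdot)$, and let $\deg(F_x)$ be the largest degree of $F_{t,x}$ over all $t$ and all $x\in X$. Then
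\begin{equation}\label{eq:one}
v_{p,k}(x):=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\max_{t}\sup_{L\in\Sb[h]_{2k}}L(F_{t,x}-\lambda Q^{(i)})\Big\}.
\end{equation}

\noindent\textbf{Two-stage $p$-WDRO.}
Here $A$ is a fixed matrix, the data $B,b,c,d$ are polynomial in $\xi$, and $a(\xi):=B(\xi)x+b(\xi)$. The real-valued cost is given by a dual pair of linear programs,
\begin{equation}\label{eq:lp}
F(x,\xi)=\min_{x'\ge0}\{c(\xi)^\tr x'+d(\xi):Ax'=a(\xi)\}=\max_u\{G_x(\xi,u):g(\xi,u)\ge0\},
\end{equation}
with $G_x:=u^\tr a+d$ and $g:=c-A^\tr u$. Using functionals on polynomials in $(\xi,u)$, set
\begin{equation}\label{eq:two}
v_{p,k}(x):=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\sup_{L\in\Sb[g,h]_{2k}}L(G_x-\lambda Q^{(i)})\Big\}.
\end{equation}

\subsection{Overview of main results}

We keep the hypothesis of \cite{ZZ} on the samples.

\begin{assumption}\label{as}
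The bound $\frac1N\sum_{i=1}^N(1+\|\hx^{(i)}\|_p)^p\le\calB$ holds with a constant $\calB$ independent of $N$.
\end{assumption}

Below, $\calO(\cdot)$ denotes a bound that holds for all $0<r\le1$, with a constant independent of $x$, $N$ and the samples. The single-stage result is the following.

\begin{theorem}[cf.\ {\cite[Theorems 1.2 and 3.6]{ZZ}}]\label{thm:one}
Let Assumption~\ref{as} hold, let $X$ be bounded, and let $2k\ge\max\{\deg(F_x),\deg(h),p\}$. Every optimal decision of the relaxation \eqref{eq:one} has an $\calO(r)$ optimality gap in \eqref{eq:wdro}, provided that
\begin{enumerate}
\item[(i)] $\deg(F_x)\le p$; or
\item[(ii)] $R-\|\xi\|^2\in\QM[h]_{2k_1+2}$ for some $R>0$ and $k_1\in\N$, and $\deg(F_x)\le 2k-2k_1$.
\end{enumerate}
\end{theorem}

For the two-stage result, put $d_a:=\max\{\deg(B),\deg(b)\}$ and
\[
d_g:=\max\{2d_a,\deg(G_x),\deg(g)\},\qquad
\kappa:=\max_i\,(1+\|\hx^{(i)}\|_p)^{\max\{0,\,d_a+\deg(c)-p\}}.
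\]

\begin{theorem}[cf.\ {\cite[Theorems 1.3 and 4.4]{ZZ}}]\label{thm:two}
Let Assumption~\ref{as} hold, let $X$ be bounded, and let $R_0-\|u\|_2^2\in\QM[g,h]_{2k_0}$ for some $R_0>0$ and $k_0\in\N$. Let $2k\ge\max\{d_g,\deg(h),p,2k_0\}$.\footnote{This is the condition in \cite[Theorem 4.4]{ZZ}. The comma after $d_g$ is missing in \cite[Theorem 1.3]{ZZ}.} For every optimal decision of the relaxation \eqref{eq:two}, the optimality gap in \eqref{eq:wdro} is
\begin{enumerate}
\item[(i)] $\calO(\kappa r)$ if $d_g\le p$;
\item[(ii)] $\calO(r)$ if $R-\|\xi\|^2\in\QM[h]_{2k_1+2}$ for some $R>0$ and $k_1\in\N$, and $d_g\le2k-2k_1$.
\end{enumerate}
\end{theorem}

Versions with explicit constants are Theorems~\ref{thm:one-full} and~\ref{thm:two-full}. We depart from the statements printed in \cite{ZZ} in two places, because they are false there.
\begin{itemize}
\item (degree bound) In both conditions (ii), \cite{ZZ} allows degrees up to $2k-2k_1+p$. Example~\ref{ex:quartic} is a univariate counterexample, and Examples~\ref{ex:sharp} and~\ref{ex:sharp2} give a nonvanishing gap for \emph{every} additional degree. The printed range is recovered if the redundant constraint $R-\|\xi\|^2\ge0$ is appended to $h$, since one may then take $k_1=0$.
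\item (two-stage constant) In Theorem~\ref{thm:two}(i), \cite{ZZ} has no factor $\kappa$. This factor equals $1$ when $d_a+\deg(c)\le p$, is bounded when $\Xi$ is bounded, and never affects the linear rate for a fixed data set. In general $\kappa\le\sqrt{N\calB}$ under (i), and Example~\ref{ex:kappa} shows that growth of order $\sqrt N$ occurs. As in the proof in \cite{ZZ}, the constant also involves a condition number of $A$, which is not polynomial in the entries of $A$ (Remark~\ref{rem:chi}).
\end{itemize}

The argument in \cite{ZZ} derives H\"older-type inequalities for pseudo-moments from the univariate moment problem. It then builds an auxiliary semidefinite program that couples all samples, applies strong duality, and estimates the value of that program. For two stages it adds an exactness theorem at radius zero and a comparison of perturbed linear programs. We need none of these steps. We bound one functional $L$ at one sample, in a form that is affine in $L(Q^{(i)})$, and read off a suitable multiplier $\lambda$.

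Several ingredients come from earlier work. The comparison with $v_0$ and the expansion around each sample follow \cite{ZZ}. A multiplier of order $r^{1-p}$ is familiar from the analysis of the unrelaxed problem; see, e.g., \cite{GCK}. Lemma~\ref{lem:convex} is a variant of the bounds of Lasserre and Netzer \cite[Lemmas 4.1--4.3]{LN}, where using powers of the norm removes their inductions. Bounding pseudo-moments through a ball constraint is standard \cite{JH}, as is the SOS form of the Cauchy--Schwarz inequality \cite{BBHKSZ,OZ}. Finally, \cite[Section 4.2]{ZZ} multiplies $g$ by a $\xi$-dependent basic solution to analyze a different, strengthened relaxation. We use a basic solution frozen at the sample.

\section{Preliminaries}

In this section we reduce both theorems to a single estimate and fix notation.

\subsection{Value functions}

For every $x\in X$ we have
\[
v_0(x)\le v_p(x)\le v_{p,k}(x).
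\]
The first inequality follows by taking $\xi=\hx^{(i)}$ in \eqref{eq:wdro}. The second holds because evaluation at a feasible point $\xi$, or $(\xi,u)$, is a feasible functional.

\begin{remark}\label{rem:reduce}
Suppose $v_{p,k}\le v_0+\varepsilon$ on $X$, and let $\bar x$ minimize $f+v_{p,k}$. Then for all $x\in X$,
\[
f(\bar x)+v_p(\bar x)\le f(\bar x)+v_{p,k}(\bar x)\le f(x)+v_{p,k}(x)\le f(x)+v_p(x)+\varepsilon,
\]
and the same holds with $v_0$ in place of $v_p$. So it suffices to bound $v_{p,k}-v_0$, which also bounds the relaxation gap $v_{p,k}-v_p$.
\end{remark}

The examples use one lower bound. If $L_1,\dots,L_N$ are feasible functionals, then
\begin{equation}\label{eq:lower}
\frac1N\sum_{i=1}^NL_i(Q^{(i)})\le r^p
\quad\Longrightarrow\quad
v_{p,k}(x)\ge\frac1N\sum_{i=1}^NL_i(P),
\end{equation}
where $P=F_{1,x}$ in \eqref{eq:one} and $P=G_x$ in \eqref{eq:two}. Indeed, the terms containing $\lambda$ then have a nonnegative sum.

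\subsection{Polynomials and quadratic modules}

We write $|P|_1$ for the sum of the absolute values of all coefficients of a polynomial, or polynomial vector, $P(\xi)$. The zero polynomial is given degree $0$. Multiplication by an SOS of degree $2j$ maps $\QM[h]_{2l}$ into $\QM[h]_{2l+2j}$. Every $L\in\Sb[g,h]_{2k}$ restricts to an element of $\Sb[h]_{2k}$. Since nonnegative quadratic forms are SOS, using other Euclidean norms in the hypotheses on $R$ and $R_0$ only rescales these constants.

\section{Consistency for Single-Stage Wasserstein DRO}

\subsection{Proof of asymptotic consistency}

The proof uses two lemmata. The first bounds a monomial by two powers of the norm.

\begin{lemma}\label{lem:convex}
Let $L\in\Sb[h]_{2k}$, let $z$ be a vector of $n_0$ affine polynomials in $\xi$, and put $\ell_j:=L(\|z\|^{2j})$. If $j_0,j_1\in\N$ and $2j_0\le|\alpha|\le2j_1\le2k$, then
\[
|L(z^\alpha)|\le\max\{\ell_{j_0},\ell_{j_1}\}.
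\]
\end{lemma}

\begin{proof}
Write $\alpha=\beta+\gamma$ with $|\beta|,|\gamma|\in[j_0,j_1]$. Since $H\succeq I$, each $\|z\|^2-z_l^2$ is SOS. Multiplying out shows that $\|z\|^{2|\beta|}-z^{2\beta}$ is SOS, and likewise for $\gamma$. Hence $L((z^\beta\pm z^\gamma)^2)\ge0$ gives
\[
2|L(z^\alpha)|\le L(z^{2\beta})+L(z^{2\gamma})\le\ell_{|\beta|}+\ell_{|\gamma|}.
\]
The sequence $\ell_0,\dots,\ell_k$ is convex, because
\[
\ell_{j-1}-2\ell_j+\ell_{j+1}=L\big(\|z\|^{2j-2}(1-\|z\|^2)^2\big)\ge0.
\]
So its maximum over $[j_0,j_1]$ is attained at an endpoint.
\end{proof}

The second lemma serves both theorems. Let $D:=\max\{p,\deg(F_x)\}$ in this section and $D:=\max\{p,d_g\}$ in Section~\ref{sec:two}. According to the condition assumed, define
\[
\begin{array}{lll}
\text{under (i):}& w_i:=1+\|\hx^{(i)}\|_p,& W:=\calB;\\[2pt]
\text{under (ii):}& w_i:=1+2\sqrt R,& W:=(1+2\sqrt R)^p.
\end{array}
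\]
Under (ii) we have $\|\hx^{(i)}\|^2\le R$. Thus, in both cases, $w_i\ge\max\{1,\|\hx^{(i)}\|_\infty\}$ and $\frac1N\sum_iw_i^p\le W$. The number $K:=2^Dw_i^{D-p}$ does not depend on $i$ or on the samples, since $D=p$ under (i).

\begin{lemma}\label{lem:local}
Fix a sample $\hx=\hx^{(i)}$ with weight $w=w_i$. Let $L\in\Sb[h]_{2k}$ and $0<r\le1$, and put $E:=1+(rw)^{-p}L(Q^{(i)})$. For a polynomial $P(\xi)$, write $\Delta P:=P-P(\hx)$. Then
\begin{align}
|L(\Delta P)|&\le(2w)^{\deg(P)}\,|P|_1\,rE&&\text{if }\deg(P)\le D,\label{eq:first}\\
L((\Delta P)^2)&\le(2w)^{2\deg(P)}\,|P|_1^2\,r^2E&&\text{if }2\deg(P)\le D.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Put $z:=(\xi-\hx)/w$, so that $E=1+L(\|z/r\|^p)$. We claim that
\begin{equation}\label{eq:mono}
|L(z^\alpha)|\le r^{\min\{|\alpha|,p\}}E\qquad\text{for }|\alpha|\le D.
\end{equation}
For $|\alpha|\le p$, this follows from Lemma~\ref{lem:convex} applied to $z/r$ with $(j_0,j_1)=(0,p/2)$. If $p<|\alpha|\le D$, then (ii) is in force and $D\le2k-2k_1$. The parallelogram law gives
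\[
w^2(1-\|z\|^2)=(w^2-2R-2\|\hx\|^2)+2(R-\|\xi\|^2)+\|\xi+\hx\|^2\in\QM[h]_{2k_1+2}.
\]
Multiplying by $\|z\|^{2j}$ and applying $L$ yields $\ell_{j+1}\le\ell_j$ for $j<k-k_1$. Lemma~\ref{lem:convex} with $(j_0,j_1)=(p/2,k-k_1)$ now gives $|L(z^\alpha)|\le\ell_{p/2}\le r^pE$. This proves \eqref{eq:mono}.

Substitute $\xi=\hx+wz$. As a polynomial in $z$, $\Delta P$ has no constant term, and the absolute values of its coefficients sum to at most $S:=(2w)^{\deg(P)}|P|_1$. Its square has only terms of degree at least $2$, and the corresponding sum is at most $S^2$. Since $r\le1$ and $p\ge2$, applying \eqref{eq:mono} to each term gives both estimates.
\end{proof}

By Remark~\ref{rem:reduce}, the next result implies Theorem~\ref{thm:one}.

\begin{theorem}\label{thm:one-full}
Under the hypotheses of Theorem~\ref{thm:one}, let $M:=\sup_{x\in X}\max_t|F_{t,x}|_1$, which is finite because $X$ is bounded. For all $x\in X$ and $0<r\le1$,
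\[
v_{p,k}(x)-v_0(x)\le MK(1+W)\,r.
\]
Under (i), the right-hand side is $2^pM(1+\calB)\,r$.
\end{theorem}

\begin{proof}
Take $\lambda:=MKr^{1-p}$. For all $i$, $t$ and $L\in\Sb[h]_{2k}$, the estimate \eqref{eq:first} and $F_t\le F$ give
\begin{equation}\label{eq:key}
L(F_{t,x})-F(x,\hx^{(i)})\le M(2w_i)^DrE=MKrw_i^p+\lambda L(Q^{(i)}).
\end{equation}
So the $i$-th summand in \eqref{eq:one} is at most $F(x,\hx^{(i)})+MKrw_i^p$. Average over $i$ and add $\lambda r^p=MKr$.
\end{proof}

\subsection{Sharpness of the degree bound}

The examples in this paper are not used in the proofs. In all of them $H=I$, and the feasible sets are closures of their interiors, as \cite{ZZ} requires. The first shows that $2k-2k_1$ cannot be replaced by $2k-2k_1+p$.

\begin{example}\label{ex:quartic}
Let $p=k=2$, $h=1-\xi^4$, $X=[0,1]$, $f(x)=-x/2$ and $F(x,\xi)=x\xi^4$, with the single sample $\hx^{(1)}=0$. Since $2(1-\xi^2)=h+(1-\xi^2)^2$, we may take $R=k_1=1$, and then $\deg(F_x)=4=2k-2k_1+p$.

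Define $L$ by $L(1)=L(\xi^4)=1$ and $L(\xi)=L(\xi^2)=L(\xi^3)=0$. It lies in $\Sb[h]_4$, because $L(h)=0$ and
\[
L\big((q_0+q_1\xi+q_2\xi^2)^2\big)=q_0^2+q_2^2.
\]
By \eqref{eq:lower}, $v_{2,2}(x)\ge x$ for every $r>0$. As $v_{2,2}(0)=0$, the unique optimal decision of the relaxation is $x=0$. On the other hand, $\xi^4\le\xi^2$ on $\Xi$, so $\lambda=1$ gives $v_2(1)\le r^2$. The optimality gap of $x=0$ in \eqref{eq:wdro} is therefore at least $\frac12-r^2$.
\end{example}

This example locates the faulty step in the proof of \cite[Theorem 3.6(ii)]{ZZ}. A centered pseudo-moment of degree $2d$ is bounded there by the geometric mean of those of degrees $2d-p$ and $p$, whereas Cauchy--Schwarz requires degrees $4d-p$ and $p$. For the functional above, that step reads $1\le0$.

More generally, a degree $m$ is allowed in \cite{ZZ} but not in Theorem~\ref{thm:one} exactly when
\begin{equation}\label{eq:range}
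\max\{p,\,2k-2k_1\}<m\le\min\{2k,\,2k-2k_1+p\}.
\end{equation}
This forces $1\le k_1<k$. The conclusion fails for all such parameters.

\begin{example}\label{ex:sharp}
Assume \eqref{eq:range}. Keep $X$, $f$ and the single sample $0$ from Example~\ref{ex:quartic}, and let
\[
h=1-\xi_1^2-\xi_2^2-\xi_2^{2k_1+2},\qquad F(x,\xi)=x\xi_1^m.
\]
Then $\deg(h)\le 2k$ and $1-\|\xi\|^2\in\QM[h]_{2k_1+2}$. For $0<r\le1$, let $y_0,\dots,y_{m-1}$ be the moments of the uniform distribution on $[-r,r]$. Choose $y_m\ge1$ and $y_{m+1},\dots,y_{2k}$, in this order, so large that the matrices
\begin{equation}\label{eq:hankel}
(y_{i+j})_{0\le i,j\le k}\qquad\text{and}\qquad(y_{m+i+j}-y_{i+j})_{0\le i,j\le k-\lceil m/2\rceil}
\end{equation}
are positive definite. This is possible by induction. The leading principal minors involving only $y_0,\dots,y_{m-1}$ are positive. Each other leading principal minor is affine in the highest-indexed $y_j$ that it contains, with slope equal to the preceding minor (or to $1$ for the first minor). The second matrix is needed only in Example~\ref{ex:sharp2}.

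Put $L(\xi_1^j):=y_j$, and let $L$ vanish on all monomials divisible by $\xi_2$. Then $L$ is nonnegative on squares. If $\deg(q)\le k-k_1-1$, then $(1-\xi_1^2)q(\xi_1,0)^2$ has degree at most $2k-2k_1<m$. Hence $L(hq^2)$ is the mean of this polynomial over $[-r,r]$, which is nonnegative. So $L\in\Sb[h]_{2k}$.

Since $L(\|\xi\|^p)=y_p\le r^p$, \eqref{eq:lower} gives $v_{p,k}(x)\ge x$, and the relaxation again selects $x=0$. Since $\xi_1^m\le\|\xi\|^p$ on $\Xi$, we have $v_p(1)\le r^p$. The optimality gap is at least $\frac12-r^p$.
\end{example}

\section{Consistency for Two-Stage Wasserstein DRO}\label{sec:two}

\subsection{Proof of asymptotic consistency}

We use a textbook fact \cite[Chapter 2]{BT}: a standard-form linear program with a finite value has a \emph{basic} optimal solution, that is, one supported on linearly independent columns of its constraint matrix. The matrix $A$ has finitely many such supports, so there is a constant $\chi=\chi(A)$ such that $\|x'\|_1\le\chi\|Ax'\|_1$ for every vector $x'$ with such a support.

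Let $M$ bound $|a|_1$, $|c|_1$ and $|d|_1$ for all $x\in X$, and set
\[
\bar\kappa:=\max_i\,w_i^{\max\{0,\,d_a+\deg(c)-D\}}.
\]
Under (i) we have $\bar\kappa=\kappa$. Under (ii), $\bar\kappa$ is a fixed power of $1+2\sqrt R$. By Remark~\ref{rem:reduce}, the next result therefore implies Theorem~\ref{thm:two}.

\begin{theorem}\label{thm:two-full}
Under the hypotheses of Theorem~\ref{thm:two}, with either (i) or (ii), let $M':=R_0+M+(1+\bar\kappa\chi)M^2$. For all $x\in X$ and $0<r\le1$,
\[
v_{p,k}(x)-v_0(x)\le M'K(1+W)\,r.
\]
\end{theorem}

\begin{proof}
Fix $i$ and $L\in\Sb[g,h]_{2k}$, and use the notation of Lemma~\ref{lem:local}. The numbers $2d_a$, $\deg(c)$ and $\deg(d)$ are at most $d_g\le D\le2k$. Let $x'\ge0$ be a basic optimal solution of the minimization in \eqref{eq:lp} at $\hx$. From $Ax'=a(\hx)$ we get $\|x'\|_1\le\chi Mw^{d_a}$ and the polynomial identity
\begin{equation}\label{eq:id}
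G_x+g^\tr x'-F(x,\hx)=u^\tr\Delta a+(\Delta c)^\tr x'+\Delta d.
\end{equation}
For the first term on the right, use $L(\|ru-\Delta a\|_2^2)\ge0$, $L(\|u\|_2^2)\le R_0$ and \eqref{eq:second}. For the other two, use \eqref{eq:first}. This gives
\begin{align*}
2L(u^\tr\Delta a)&\le rR_0+r^{-1}L(\|\Delta a\|_2^2)\le(R_0+M^2)(2w)^DrE,\\
L((\Delta c)^\tr x')&\le\chi M^2w^{d_a}(2w)^{\deg(c)}rE\le\bar\kappa\chi M^2(2w)^DrE,\\
L(\Delta d)&\le M(2w)^DrE.
\end{align*}
Since $L(g^\tr x')\ge0$, applying $L$ to \eqref{eq:id} yields
\[
L(G_x)-F(x,\hx)\le M'(2w)^DrE=M'Krw^p+\lambda L(Q^{(i)}),\qquad\lambda:=M'Kr^{1-p}.
\]
As after \eqref{eq:key}, use this $\lambda$ in \eqref{eq:two} and average over $i$.
\end{proof}

\subsection{Sharpness of the degree bound and of the constant}

In the following examples, $g$ contains $2\pm u_l$ for every coordinate $u_l$. The identity
\[
4(4-u_l^2)=(2+u_l)^2(2-u_l)+(2-u_l)^2(2+u_l)
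\]
then verifies the hypothesis on $u$ with $k_0=2$. We first carry Example~\ref{ex:sharp} over to two stages.

\begin{example}\label{ex:sharp2}
In the setting of Example~\ref{ex:sharp}, let $G_x=xu$ and $g=(\xi_1^m-u,\,2+u,\,2-u)$. Then $F(x,\xi)=x\xi_1^m$ as before, and $d_g=m$. Extend $L$ to polynomials in $(\xi,u)$ by substituting $u=1$. The second matrix in \eqref{eq:hankel} shows that $L((\xi_1^m-u)q^2)\ge0$ whenever $m+2\deg(q)\le2k$, so $L\in\Sb[g,h]_{2k}$. Since $L(G_x)=x$, the optimality gap is again at least $\frac12-r^p$.
\end{example}

The last example shows that $\kappa$ cannot be dropped from Theorem~\ref{thm:two}(i), however small $r$ is.

\begin{example}\label{ex:kappa}
Let $p=k=2$, $f=0$ and $X=\{(1,0),(0,\epsilon)\}$, with an absolute constant $\epsilon>0$ chosen below. For $\xi,u\in\R^2$, let
\[
h=(\xi_1,\,-\xi_2^3,\,1+\xi_1\xi_2),\quad
g=(\xi_1\xi_2-u_1,\,-\xi_1\xi_2-u_2,\,2\pm u_1,\,2\pm u_2),\quad
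G_x=\xi_1\,x^\tr u.
\]
Then $d_g=p$ and $F(x,\xi)=(x_1-x_2)\xi_1^2\xi_2$ on $\Xi$. Put $s:=\sqrt N$ and $\hx^{(N)}:=(s,0)$, and let all other samples be $0$. Assumption~\ref{as} holds with $\calB=4$, and we have $v_0=0$ and $\kappa=1+s$. Let $0<r\le1/N$.

Let $\eta$ equal $r/2$ with probability $8/9$ and $-r$ with probability $1/9$. Its first three moments are $r/3$, $r^2/3$ and $0$. Let $L_N$ be the expectation with respect to
\[
(\xi_1,\xi_2,u_1,u_2)=(s,\,s\eta,\,N\eta,\,-N\eta).
\]
Both atoms satisfy every constraint other than $-\xi_2^3\ge0$. That constraint has only constant multipliers in $\QM[g,h]_4$, and $L_N(\xi_2^3)=0$. Hence $L_N\in\Sb[g,h]_4$, with $L_N(Q^{(N)})=Nr^2/3$. Taking evaluation at the origin for the other samples, \eqref{eq:lower} gives
\[
v_{2,2}(1,0)\ge sr/3.
\]
In contrast, $v_2(1,0)=0$, because $\xi_1^2\xi_2\le0$ on $\Xi$.

Theorem~\ref{thm:two-full}, applied to the single decision $(0,1)$, gives $v_{2,2}(0,1)\le Csr$ with an absolute constant $C>0$. Choose $\epsilon:=1/(4C)$. By homogeneity $v_{2,2}(0,\epsilon)\le sr/4$, so the relaxation selects $(0,\epsilon)$. In \eqref{eq:wdro}, taking $\xi=(s,-sr)\in\Xi$ for the last sample and $\xi=0$ for the others gives $v_2(0,\epsilon)\ge\epsilon sr$. Thus the optimality gap is at least $\epsilon\sqrt N\,r$ for all $0<r\le1/N$.
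\end{example}

\begin{remark}\label{rem:chi}
The bound on $v_{p,k}-v_p$ must also depend on the conditioning of $A$. For $0<r\le\theta\le1$, take $p=k=2$, $h=(-\xi^3,\theta+\xi)$, $g=(\xi-\theta u,2\pm u)$, $G_x=u$ and the single sample $0$. All coefficients are bounded by $2$, and $v_2=0$. With $\eta$ as above, the expectation with respect to $(\xi,u)=(\eta,\eta/\theta)$ is feasible and gives $v_{2,2}\ge r/(3\theta)$.
\end{remark}

\section{Concluding Remarks}

Both consistency theorems follow from the monomial bound \eqref{eq:mono}, and the second stage adds only the identity \eqref{eq:id}. Because the multiplier is written down explicitly, neither strong semidefinite duality nor attainment of the inner suprema is needed. In particular, the assumption in \cite{ZZ} that the feasible sets are regular closed can be dropped. For compact supports, the examples give a practical reason to include a ball constraint among the defining inequalities: with it, every admissible relaxation order is $\calO(r)$-consistent.

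\begin{thebibliography}{99}

\bibitem{BBHKSZ} B.~Barak, F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow, J.~A.~Kelner, D.~Steurer and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{Proc.\ STOC}, 2012. arXiv:1205.4484.

\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob\l\'oj and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc.\ R.\ Soc.\ A} 477 (2021), 20210176.

\bibitem{BT} D.~Bertsimas and J.~N.~Tsitsiklis. \emph{Introduction to Linear Optimization}. Athena Scientific, 1997.

\bibitem{DHCLJ} N.~D.~Dizon, Q.~Y.~Huang, T.~D.~Chuong, G.~Li and V.~Jeyakumar. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660, 2026.

\bibitem{GCK} R.~Gao, X.~Chen and A.~J.~Kleywegt. Wasserstein distributionally robust optimization and variation regularization. \emph{Oper.\ Res.} 72 (2024). arXiv:1712.06050.

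\bibitem{GK} R.~Gao and A.~J.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math.\ Oper.\ Res.} 48 (2023), 603--655.

\bibitem{HK} G.~A.~Hanasusanto and D.~Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. \emph{Oper.\ Res.} 66 (2018), 849--869.

\bibitem{JH} C.~Josz and D.~Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization. \emph{Optim.\ Lett.} 10 (2016), 3--10.

\bibitem{Las} J.~B.~Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J.\ Optim.} 11 (2001), 796--817.

\bibitem{LN} J.~B.~Lasserre and T.~Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. \emph{Math.\ Z.} 256 (2007), 99--112. arXiv:math/0510456.

\bibitem{MK} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Math.\ Program.} 171 (2018), 115--166.

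\bibitem{OZ} R.~O'Donnell and Y.~Zhou. Approximability and proof complexity. \emph{Proc.\ SODA}, 2013. arXiv:1211.1958.

\bibitem{ZZ} S.~Zhang and S.~Zhong. Moment relaxations for data-driven Wasserstein distributionally robust optimization. arXiv:2505.19278, first posted May 2025.

\end{thebibliography}
\end{document}
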